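\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Regularization prevents noise accumulation\\ in the quasi-monotone method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regularized quasi-monotone method with weights $k^p$ and prox-coefficients $\gamma k^r$ is known to converge for $p<r<p+1$, and has been observed to work beyond this range. We prove that a coercive regularizer doubles the range to $p-1<r<p+1$. Neither endpoint can be included, and the added range is lost without a regularizer. For norm regularizers and $p-1<r<p$ we determine the dimension-free rate of the last iterate: it is $\Theta(1/\sqrt{\ln k})$ for nonsmooth losses and, with conic constraints allowed, $\Theta(k^{-(r+1-p)/4})$ for smooth losses. At the boundary $r=p-1$, which contains the parameters of the fast gradient method, the known error bound grows linearly in $k$. We show that for smooth losses and large $\gamma$ the true error settles at $O(\gamma^{-1/4})$.
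\end{abstract}

\section{Introduction}

Subgradient methods usually come with guarantees for an average of their test points. The quasi-monotone method of Nesterov and Shikhman~\cite{NS} queries the oracle at the average itself, so its guarantee holds for every test point. Kungurtsev and Shikhman~\cite{KS} carried it over to stochastic composite problems $\min f+g$. Their scheme (RQM) is steered by weights $a_k$ and prox-coefficients $\gamma_k$. For
\begin{equation}\label{eq:par}
a_k=(k+1)^p,\qquad \gamma_k=\gamma(k+1)^r,\qquad p,r\ge0,\quad\gamma>0,
\end{equation}
with $r<p+1$, their error bound is $O(k^{r-p-1}+k^{p-r})$. The second term measures accumulated noise, and it vanishes only if $r>p$. Their paper ends with an observation that this bound does not explain. On $\ell_1$-regularized Huber regression the choice $p=1$, $r=0$ works well, although the bound grows linearly in $k$.

We show that the regularizer stops the accumulation of noise, and we find the full range of convergent parameters. If the solution set is bounded and $g$ is not affine along any line, then (RQM) converges, almost surely and in expectation, whenever $p-1<r<p+1$. The domain may be unbounded, and neither smoothness nor strong convexity is needed. Outside this range (RQM) fails already for a scalar Huber loss with an $\ell_1$ penalty. If the penalty is removed, it fails for every $r\le p$. For sublinear regularizers, such as norms with conic constraints, we obtain the following worst-case errors, uniformly in the dimension.
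\[
\begin{array}{c|c|c}
 & \text{nonsmooth loss} & \text{smooth loss}\\ \hline
r=p-1,\ \gamma\text{ large} & \text{no convergence} & \Theta(\gamma^{-1/4})\\
p-1<r<p & \Theta(1/\sqrt{\ln k}) & \Theta(k^{-(r+1-p)/4})\\
r=p & O(1/\sqrt{\ln k}) & \Theta(k^{-1/4})\\
p<r<p+1/3 & O(k^{p-r})\ \text{by \cite{KS}} & \Theta(k^{-(r+1-p)/4})
\end{array}
\]
The upper bounds for smooth losses also hold for accelerated regularized dual averaging.

We now place these results among earlier work. The noise term of~\cite{KS} has counterparts for regularized dual averaging and its accelerated form~\cite{Xiao}, and for anytime online-to-batch conversion~\cite{Cut}. Error accumulation in fast gradient methods is studied in~\cite{DGN,CDO}. On compact sets, the effect of noise on such methods is at most proportional to the noise level times the diameter~\cite{dA,CDO}, a bound which does not tend to zero. Large learning rates are also reported to work for schedule-free methods, where they are justified under a condition on the realized trajectory~\cite{Def}. Without the prox-term and on a compact set, (RQM) is a form of fictitious play. That process converges in finite zero-sum games~\cite{Rob}, also with noise~\cite{BHS,LC}, though possibly very slowly~\cite{ALW}. Its analysis relies on bounded best responses, whereas our forecasts can grow polynomially in $k$. We use only a bound on their mean norm. Our proof starts from a variant of the Lyapunov function of~\cite{LWY,KS}, parametrizes the run by its length, and exploits that a Lipschitz curve is nearly straight at most scales~\cite{Dor,Jones}. To our knowledge, no earlier result gives convergence for $r\le p$ in this setting.

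\section{Quasi-monotone method with aggressive parameters}

Our problem is
\[
\min_x F(x)=f(x)+g(x),
\]
with a minimizer $x_*$ and optimal value $F_*$. The norm $\|\cdot\|$ is Euclidean. The loss $f:\R^n\to\R$ is convex and $G$-Lipschitz, and $g:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex. We call $f$ \emph{smooth} if $\nabla f$ is $M$-Lipschitz, and $g$ \emph{sublinear} if $g(0)=0$ and $g(tx)=tg(x)$ for $t>0$. At the point $x_k$ the oracle returns $w_k$ with
\[
\|w_k\|\le G,\qquad d_k:=\E[w_k\mid\mathcal F_{k-1}]\in\partial f(x_k),
\]
where $\mathcal F_k$ is generated by $w_0,\dots,w_k$. This includes independent sampling. Note that we ask for bounded estimates, while finite variance suffices in~\cite{KS}.

Our standing assumption is that, for some $\lambda,R>0$ and every convex combination $x=\sum_i\alpha_iz_i$ of points in $\operatorname{dom}g$,
\begin{equation}\label{eq:C}
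f(x)+\sum_i\alpha_ig(z_i)-F_*\ \ge\ \lambda\Big(\sum_i\alpha_i\|z_i\|-R\Big).
\end{equation}
In particular, $\|x_*\|\le R$. The assumption holds in each of the following cases.
\begin{itemize}
\item[(i)] The loss is bounded below and $g\ge\lambda\|\cdot\|$. Any $R\ge(F_*-\inf f)/\lambda$ works.
\item[(ii)] The solution set is bounded, and there is no line on which $g$ is finite and affine. Then $\operatorname{dom}g^*$ has an interior point $v$ by~\cite[Corollary 13.4.2]{Roc}, so $g(z)\ge\ip vz+\lambda_1\|z\|-C$ with $\lambda_1>0$. Also $F(x)-F_*\ge\lambda_2\|x\|-C$ with $\lambda_2>0$. The left side of (\ref{eq:C}) is thus at least $\lambda_2\|x\|-C$, and at least $\lambda_1\sum_i\alpha_i\|z_i\|-(G+\|v\|)\|x\|-C'$. A convex combination of these two bounds gives (\ref{eq:C}).
\end{itemize}

Put $A_k=\sum_{i\le k}a_i$. With the prox-function $\frac12\|x\|^2$, the method of~\cite{KS} reads as follows.
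\[
\begin{tabular}{|l|}
\hline
\multicolumn{1}{|c|}{\bf Regularized Quasi-Monotone Method (RQM)}\\ \hline \\[-2mm]
{\bf 0.} Set $s_{-1}=0$ and $X_{-1}=0$. For $k=0,1,\dots$ repeat:\\[2mm]
{\bf 1.} Forecast $z_k=\arg\min_x\big\{\ip{s_{k-1}}x+A_kg(x)+\frac{\gamma_k}2\|x\|^2\big\}$.\\[2mm]
{\bf 2.} Set $X_k=X_{k-1}+a_kz_k$ and $x_k=X_k/A_k$.\\[2mm]
{\bf 3.} Obtain $w_k$ at $x_k$ and set $s_k=s_{k-1}+a_kw_k$.\\[2mm] \hline
\end{tabular}
\]
We always use the parameters (\ref{eq:par}). The known bound is governed by $a_k/\gamma_k$. Ours is governed by a quantity which is smaller by a factor of order $k$, namely the effective step size
\[
h_k=\frac{a_k^2}{A_k\gamma_k}\sim\frac{p+1}{\gamma}\,k^{p-1-r}.
\]

\section{Convergence analysis}

In this section $r<p+1$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $G,\lambda,R,p,r$, and on $M$ if $f$ is smooth. ``Large $k$'' refers to a threshold that may also depend on $\gamma$. Nothing depends on the dimension.

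For large $k$ we put $m=\lfloor k/2\rfloor$. On $m\le j\le k$, the numbers $a_j,A_j,\gamma_j$ are comparable to their values at $k$, change by a factor $1+O(1/k)$ per step, and satisfy $\gamma_j\le A_j$. In particular,
\[
\sqrt{h_k}\ge a_k/A_k\asymp1/k .
\]
Choose $d_*\in\partial f(x_*)$ with $-d_*\in\partial g(x_*)$. By adding constants we arrange that $f(0)=0$ and $g(x_*)=-\ip{d_*}{x_*}$; the latter is automatic for sublinear $g$. Then $g(x)\ge-G\|x\|$ and $g(x_*)\le GR$.

Let $-K_k$ be the minimal value in Step 1, and define
\begin{gather*}
\Gamma_k=\sum_{i\le k}a_ig(z_i),\qquad U_k=A_kf(x_k)+\Gamma_k,\qquad
c_k=f(x_k)-\ip{d_k}{x_k},\\
P_k=\sum_{i\le k}a_ic_i,\qquad L_k=P_k-K_k,\qquad b_k=a_kd_k-a_{k-1}w_{k-1}.
\end{gather*}
Quantities with a negative index are zero. Our Lyapunov function is
\[
V_k=U_k-L_k .
\]
We also write $Y_k=(X_k,A_k,\Gamma_k)$ and $\Lambda_j(X,A,\Gamma)=\ip{d_j}X+c_jA+\Gamma$.

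Convexity of $f$ gives $U_i\ge\Lambda_j(Y_i)$, with equality for $i=j$. Hence
\begin{equation}\label{eq:P}
U_j-U_i\le\Lambda_j(Y_j-Y_i).
\end{equation}
Testing the problem that defines $K_u$ at $z_i$, and using $\gamma_u\le\gamma_i$, gives
\begin{equation}\label{eq:D}
K_i-K_u\le-\ip{s_{i-1}-s_{u-1}}{z_i}-(A_i-A_u)g(z_i),\qquad u\le i.
\end{equation}
For consecutive indices these inequalities yield
\begin{equation}\label{eq:one}
(U_j-P_j)-(U_{j-1}-P_{j-1})\le a_j\big(\ip{d_j}{z_j}+g(z_j)\big),\qquad V_j-V_{j-1}\le\ip{b_j}{z_j}.
\end{equation}
Next, test the strongly convex problem in Step 1 at $x_*$ and use $c_j+\ip{d_j}{x_*}\le f(x_*)$. We get
\begin{equation}\label{eq:err}
U_k-A_kF_*+\frac{\gamma_k}2\|z_k-x_*\|^2\le V_k+\rho_k,\qquad
\rho_k:=\frac{\gamma_kR^2}2+R\Big\|\sum_{j\le k}b_j\Big\|.
\end{equation}
Since $U_k\ge A_kF(x_k)$, our task is to bound $V_k$. We compare its growth with the length
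\[
S_k=\sum_{i\le k}a_i(1+\|z_i\|).
\]

\begin{lemma}\label{lem:apriori}
For all $j$ we have $\|z_j\|\lesssim1+A_j/\gamma_j$. For large $k$ and $m\le j\le k$,
\begin{gather*}
S_k\le V_k/\lambda+O(A_k),\qquad \|x_j\|+|c_j|\lesssim S_k/A_k,\\
|g(z_j)|\lesssim1+\|z_j\|,\qquad a_k\|z_j\|\lesssim\sqrt{h_k}\,S_k .
\end{gather*}
If $g$ is sublinear, then $K_j=\frac{\gamma_j}2\|z_j\|^2$, and for $m<j\le k$,
\begin{equation}\label{eq:slow}
\|\gamma_jz_j-\gamma_{j-1}z_{j-1}\|\lesssim a_k,\qquad \|z_j-z_{j-1}\|\lesssim a_k/\gamma_k .
\end{equation}
\end{lemma}

\begin{proof}
Comparing $z_j$ with $x_*$ in Step 1 gives
\[
A_j\big(g(z_j)-g(x_*)\big)+\tfrac{\gamma_j}2\|z_j\|^2\le GA_j\|z_j-x_*\|+\tfrac{\gamma_j}2R^2 .
\]
Together with $g\ge-G\|\cdot\|$, this proves the first claim and the bound on $g(z_j)$. For $m\le j\le k$ we have $\rho_j\lesssim A_j$. The bound on $S_k$ then follows from (\ref{eq:C}) and (\ref{eq:err}). Further, $\|X_j\|\le S_k$ and $|c_j|\le2G\|x_j\|$. By (\ref{eq:one}), $V_j\le2GS_k$, so (\ref{eq:err}) gives $\gamma_k\|z_j-x_*\|^2\lesssim S_k$. Therefore $a_k\|z_j\|\lesssim a_k+\sqrt{h_kA_kS_k}\lesssim\sqrt{h_k}S_k$.

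For sublinear $g$, optimality along the ray through $z_j$ gives the formula for $K_j$. Homogeneity gives $\gamma_jz_j=A_j\operatorname{prox}_g(-s_{j-1}/A_j)$. The proximal map is nonexpansive, its argument moves by $O(1/k)$ per step, and its value is $O(1)$ by the first claim. This proves (\ref{eq:slow}).
\end{proof}

The bound on $S_k$ is where assumption (\ref{eq:C}) enters. It reduces convergence to showing that $V_k$ grows slowly relative to the length.

\begin{lemma}\label{lem:rec}
Let $0<\delta_k\le\lambda/10$ and $\delta_m\le\frac32\delta_k$ for large $k$. If $V_k-V_m\le\delta_kS_k$ from some index on, then eventually $V_k\lesssim\delta_kA_k$. If $\E[V_k-V_m]\le\delta_k\E S_k$ for large $k$, then $\E V_k\lesssim\delta_kA_k$ for large $k$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:apriori} gives $(1-\delta_k/\lambda)V_k\le V_m+O(\delta_kA_k)$. Also $A_m/A_k\le(m+1)/(k+1)\le0.54$. Thus $v_k=\max\{V_k,0\}/(\delta_kA_k)$ satisfies $v_k\le0.9\,v_m+O(1)$. The same holds with $\E V_k$ in place of $V_k$. The initial values are bounded independently of the instance, by (\ref{eq:one}) and the first claim of Lemma~\ref{lem:apriori}.
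\end{proof}

We need one more tool, a version of the square-function estimates in~\cite{Dor,Jones}. For a curve $Z$ and an interval $I$, let $\beta(I)$ be the supremum over $I$ of the distance between $Z(t)$ and the affine function of $t$ that interpolates $Z$ at the endpoints of $I$. A \emph{block of level $l\ge1$} is an interval $B=(i4^{-l},(i+1)4^{-l}]\subset(0,1]$. We write $cB$ for the concentric interval of length $c|B|$.

\begin{lemma}\label{lem:beta}
Let $Z$ be an $O(1)$-Lipschitz curve on $[0,1]$ with values in a Euclidean space, extended by constants to $\R$. Then $\sum_B\beta(7B)^2/|B|\lesssim1$, where the sum runs over the blocks of all levels.
\end{lemma}

\begin{proof}
Consider the dyadic intervals of length at most one, either all unshifted or all shifted by $1/3$. Let $\eta(J)$ be the value of $Z$ at the midpoint of $J$ minus the mean of its values at the endpoints. Then $2\eta(J)/\sqrt{|J|}$ is a Haar coefficient of $Z'$, so $\sum_J\|\eta(J)\|^2/|J|\lesssim1$. Successive bisection of $I$ and the Cauchy--Schwarz inequality give
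\[
\beta(I)^2\le\Big(\sum_{i\ge0}\ \max_{J\subset I,\,|J|=2^{-i}|I|}\|\eta(J)\|\Big)^2
\lesssim\sum_{J\subset I}\Big(\frac{|I|}{|J|}\Big)^{1/2}\|\eta(J)\|^2 .
\]
Summing over $I$ shows that $\sum_I\beta(I)^2/|I|\lesssim1$ in each of the two systems. Their endpoints at scale $2^{-i}$ are at least $2^{-i}/3$ apart. Hence, for a block of level $l\ge3$, the interval $7B$ lies in an interval $I$ of length $32|B|$ from one system, and $\beta(7B)\le2\beta(I)$. Each $I$ is used at most $32$ times. The first two levels contribute $O(1)$.
\end{proof}

\begin{theorem}\label{thm:ns}
Let (\ref{eq:C}) hold and $p-1<r<p+1$. Then, for large $k$,
\[
\E F(x_k)-F_*\lesssim
\begin{cases}(\ln k)^{-1/2}&\text{if $g$ is sublinear},\\ (\ln k)^{-1/4}&\text{in general}.\end{cases}
\]
Almost surely, the same bounds hold for $F(x_k)-F_*$ for all but finitely many $k$.
\end{theorem}

\begin{proof}
Fix a large $k$ and write $h=h_k$, $S=S_k$. Note that $h$ decays as a power of $k$. We have
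\begin{equation}\label{eq:mart}
\sum_{u<j\le i}b_j=a_id_i-a_ud_u-\sum_{u\le j<i}a_j(w_j-d_j).
\end{equation}
A sum of $\ell$ martingale differences in a Hilbert space, each of norm at most $c$, exceeds $t$ in norm with probability at most $2\exp(-t^2/(2\ell c^2))$, see~\cite[Theorem 3.5]{Pin}. Hence, outside an event of probability at most $2(k+1)^2\exp(-\ln^2k/(8G^2))$,
\begin{equation}\label{eq:noise}
\Big\|\sum_{u<j\le i}b_j\Big\|\lesssim a_k\sqrt{i-u}\,\ln k,\qquad -1\le u<i\le k.
\end{equation}
We assume (\ref{eq:noise}) and argue pathwise.

{\bf Change of time.} Choose $0=t_m<\dots<t_k=1$ with $t_j-t_{j-1}$ proportional to
\[
a_j\big(\|z_{j-1}\|+\|z_j\|+S/A_k\big).
\]
The sum of these numbers is of order $S$, so $t_j-t_{j-1}\lesssim\sqrt h$ by Lemma~\ref{lem:apriori}. Let $Z=(X,A,\Gamma,U,P,K)$ be the piecewise linear curve with
\[
Z(t_j)=\big(X_j/S,\ A_j/A_k,\ \Gamma_j/S,\ U_j/S,\ P_j/S,\ K_j/S\big),
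\]
and put $L=P-K$, $V=U-L$. This curve is $O(1)$-Lipschitz. For the first five components, this follows from Lemma~\ref{lem:apriori} and
\[
|A_jf(x_j)-A_{j-1}f(x_{j-1})|\le Ga_j(\|z_j\|+2\|x_{j-1}\|).
\]
For the last component, use (\ref{eq:D}) and the reverse comparison
\[
K_j-K_{j-1}\ge-a_{j-1}\ip{w_{j-1}}{z_{j-1}}-a_jg(z_{j-1})-\tfrac12(\gamma_j-\gamma_{j-1})\|z_{j-1}\|^2,
\]
in which $(\gamma_j-\gamma_{j-1})\|z_{j-1}\|\lesssim A_k/k\lesssim a_k$.

The original time is recorded by the measure $T$ that gives mass $a_j/A_k$ to $t_j$, for $m<j\le k$. It may be very far from uniform. Put
\[
\varepsilon=h^{1/8}\ln k,\qquad N=\lfloor\log_4h^{-1/9}\rfloor\asymp\ln k .
\]
Consider a block $B$ of level at most $N$ with $7B\subset[0,1]$, and set
\[
\tau=|B|,\qquad \vartheta_B=(\beta(7B)+\varepsilon)/\tau .
\]
Here $\sqrt h\le\varepsilon=o(\tau)$, and $\vartheta_B\lesssim1$. A dot denotes the slope of a component of $Z$ between the endpoints of $7B$.

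{\bf A local inequality.} We claim that, for every $I=(t_-,t_+]\subset5B$,
\begin{equation}\label{eq:win}
\int_I\big[\dot U(t_+-t)-\dot L(t-t_-)\big]\,dT(t)\lesssim\vartheta_B\,\tau\,T(I).
\end{equation}
Let $u+1,\dots,v$ be the indices with $t_j\in I$. If there are none, the claim is trivial. For $u<i\le v$, inequality (\ref{eq:D}) can be written as
\[
\sum_{u<j\le i}a_j\Lambda_j\big(z_i,1,g(z_i)\big)\le L_i-L_u+\Big\langle\sum_{u<j\le i}b_j,z_i\Big\rangle .
\]
Multiply by $a_i/(A_kS)$, sum over $i$, and exchange the order of summation. By (\ref{eq:noise}),
\begin{equation}\label{eq:sum}
\sum_{u<j\le v}\frac{a_j}{A_k}\cdot\frac{\Lambda_j(Y_v-Y_{j-1})-(L_j-L_u)}S
\lesssim\frac{a_k}{A_k}\sqrt{v-u}\,(t_v-t_u)\ln k\lesssim\varepsilon T(I).
\end{equation}
The last step uses $t_v-t_u\le\sqrt{t_v-t_u}\lesssim\sqrt{v-u}\,h^{1/4}$.

In the normalized coordinates $(X,A,\Gamma)$, the map $\Lambda_j/S$ is a linear functional $\hat\Lambda_j$ of norm $O(1)$, because $|c_j|\lesssim S/A_k$. Apply (\ref{eq:P}) with an index $i$ such that $t_i\in7B$ and $t_j-t_i\ge\tau/2$. This gives $\hat\Lambda_j(\dot X,\dot A,\dot\Gamma)\ge\dot U-O(\vartheta_B)$. Consequently,
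\[
\frac{\Lambda_j(Y_v-Y_{j-1})}S\ge\dot U(t_+-t_j)-O(\vartheta_B\tau),\qquad
\frac{L_j-L_u}S\le\dot L(t_j-t_-)+O(\vartheta_B\tau).
\]
Substituting these bounds into (\ref{eq:sum}) proves (\ref{eq:win}).

{\bf Growth on one block.} Let $\mu$ be the Stieltjes measure of the running maximum $t\mapsto\max_{[0,t]}V$. Its total mass is at least $(V_k-V_m)/S$, and
\begin{equation}\label{eq:mu}
\mu(B)\le\sup_{t\le t'\text{ in }B}\big(V(t')-V(t)\big)\le\tau\max\{\dot V,0\}+2\beta(7B).
\end{equation}
Let $\kappa=1$ if $g$ is sublinear, and $\kappa=1/2$ otherwise. We claim that
\begin{equation}\label{eq:block}
\mu(B)\,\frac{T(3B)}{T(5B)}\lesssim\tau\,\vartheta_B^{\kappa}.
\end{equation}
By (\ref{eq:mu}) we may assume $\dot V\ge0$.

\emph{General $g$.} Take a $(2/\tau)$-Lipschitz function $\chi:\R\to[0,1]$ that equals one on $3B$ and vanishes outside $4B$. For $0<\omega\le\tau/2$, apply (\ref{eq:win}) to $(y,y+\omega]$ and integrate against $\chi(y)\,dy$. A point $t\in5B$ contributes $\chi(t)\dot V\omega^2/2+O(\omega^3/\tau)$ to the left side. Hence
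\[
\dot V\omega^2\,T(3B)\lesssim\big(\vartheta_B\tau\omega+\omega^3/\tau\big)T(5B).
\]
The choice $\omega=\tau\min\{\sqrt{\vartheta_B},1/2\}$ gives (\ref{eq:block}).

\emph{Sublinear $g$, with $K\le h^{1/4}$ somewhere in $3B$.} Since $K\ge0$ at both ends of $7B$, we get $|\dot K|\lesssim\vartheta_B$. Apply (\ref{eq:win}) to $I=5B$, and write the integrand as $\dot V(t_+-t)+\dot L(t_++t_--2t)$. This gives
\[
\dot V\tau\,T(3B)\lesssim\vartheta_B\tau\,T(5B)+(|\dot P|+|\dot K|)\,|J|,\qquad J=\int_{5B}(t_++t_--2t)\,dT(t).
\]
The function $t\mapsto T((t_-,t])$ differs from $\dot A(t-t_-)$ by $O(\vartheta_B\tau)$. Integration by parts and the trivial estimate therefore give
\[
|J|\lesssim\tau\min\{\vartheta_B\tau,\ T(5B)\}.
\]
The component $P$ changes by $O(a_j/A_k)$ in step $j$, so $|\dot P|\tau\lesssim T(5B)+\vartheta_B\tau$. Thus $(|\dot P|+|\dot K|)|J|\lesssim\vartheta_B\tau\,T(5B)$, and (\ref{eq:block}) follows.

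\emph{Sublinear $g$, with $K>h^{1/4}$ throughout $3B$.} For $t_j\in3B$ we have $\gamma_k\|z_j\|^2\gtrsim h^{1/4}A_k$. By (\ref{eq:slow}), each step then changes the forecast by $O(h^{3/8}\|z_j\|)$. Split any range of consecutive steps in $B$ into groups of $\ell=\lceil h^{-1/4}\rceil$ steps. On a full group starting at $j$, (\ref{eq:noise}) gives
\[
\sum_i\ip{b_i}{z_i}\lesssim a_k\|z_j\|\big(\sqrt\ell\ln k+\ell^2h^{3/8}\big)\lesssim\varepsilon\sum_ia_i\|z_i\|.
\]
An incomplete group contributes $O(\ell\sqrt h\,S)$. By (\ref{eq:one}) and (\ref{eq:mu}), we get $\mu(B)\lesssim\varepsilon\le\tau\vartheta_B$. This completes the proof of (\ref{eq:block}).

{\bf Summation over scales.} The ratio in (\ref{eq:block}) may be tiny at a given scale, but not at most scales. Put $T_l(t)=T((t-4^{-l},t+4^{-l}])$. If $t$ lies in the block $B$ of level $l$, then $T(3B)/T(5B)\ge T_l(t)/T_{l-1}(t)$. Moreover, $T_0(t)\le1$. We also have $T_N(t)\gtrsim1/k$, since the interval contains an atom of $T$. The inequality of arithmetic and geometric means gives
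\[
\sum_{l=1}^N\frac{T_l(t)}{T_{l-1}(t)}\ge N\Big(\frac{T_N(t)}{T_0(t)}\Big)^{1/N}\gtrsim N,\qquad t\in(0,1].
\]
Integrate this against $\mu$. On each level at most six blocks violate $7B\subset[0,1]$, and each has $\mu(B)\lesssim|B|$. They contribute $O(1)$ in total. For the other blocks we use (\ref{eq:block}), H\"older's inequality and Lemma~\ref{lem:beta}:
\[
N\mu([0,1])\lesssim1+\sum_B|B|\vartheta_B^\kappa\le1+N^{1-\kappa/2}\Big(\sum_B|B|\vartheta_B^2\Big)^{\kappa/2}\lesssim N^{1-\kappa/2}.
\]
Thus (\ref{eq:noise}) implies $V_k-V_m\lesssim(\ln k)^{-\kappa/2}S_k$.

The probability that (\ref{eq:noise}) fails decays faster than any power of $k$. In any case $V_k-V_m\le2GS_k$, and $S_k$ is bounded by a polynomial in $k$. Hence the last estimate holds in expectation. By the Borel--Cantelli lemma, it also holds almost surely from some index on. In both senses, $\rho_k/A_k\lesssim\gamma_k/A_k+k^{-1/2}\ln k$. Lemma~\ref{lem:rec} and (\ref{eq:err}) finish the proof.
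\end{proof}

For smooth losses the rate becomes polynomial, and we can treat the boundary $r=p-1$. There $h_k$ does not tend to zero, so we cannot afford the logarithm in (\ref{eq:noise}). We use stopping times instead.

\begin{theorem}\label{thm:sm}
Let (\ref{eq:C}) hold, let $f$ be smooth and $g$ sublinear. Suppose that $p-1<r<p+1$, or that $r=p-1$ and $\gamma\ge\bar\gamma$, where $\bar\gamma$ depends only on $G,M,\lambda,R,p$. Then, for large $k$,
\[
\E F(x_k)-F_*\lesssim\frac{\gamma_k}{A_k}+h_k^{1/4}.
\]
In particular, $\limsup_k\E F(x_k)-F_*\lesssim\gamma^{-1/4}$ if $r=p-1$.
\end{theorem}

\begin{proof}
Fix a large $k$. Put $\delta=h_k^{1/4}\le1$, $\ell=\lceil\delta^{-2}\rceil$, $\Delta=a_k/\delta$ and $S=S_k$. Let $\sigma_j=\gamma_j\|z_j\|$ and $\nu_j=z_j/\|z_j\|$, with $\nu_j=0$ if $z_j=0$. By homogeneity, $\sigma_j$ is the maximum of $-\ip{s_{j-1}}\nu-A_jg(\nu)$ over $\|\nu\|\le1$, and it is attained at $\nu_j$. Therefore
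\begin{equation}\label{eq:Dh}
\sigma_i-\sigma_u\le-\ip{s_{i-1}-s_{u-1}}{\nu_i}-(A_i-A_u)g(\nu_i).
\end{equation}

{\bf A truncated Lyapunov function.} Let $\psi(\sigma)=\int_0^\sigma\min\{t,2(t-\Delta)_+\}\,dt$. This function is convex and nondecreasing, with $0\le\sigma^2/2-\psi(\sigma)\le\Delta^2$. Define
\[
\tilde V_j=U_j-P_j+\psi(\sigma_j)/\gamma_j,\qquad \tilde z_j=\psi'(\sigma_j)\nu_j/\gamma_j,\qquad q_j=\ip{d_j}{\nu_j}+g(\nu_j).
\]
For $m\le j\le k$ we have $0\le V_j-\tilde V_j\lesssim\delta^2A_k$. By convexity, and since $\gamma_{j-1}\le\gamma_j$, the increment of $\psi(\sigma_j)/\gamma_j$ is at most $\|\tilde z_j\|(\sigma_j-\sigma_{j-1})$. Then (\ref{eq:one}) and (\ref{eq:Dh}) give
\begin{equation}\label{eq:tr}
\tilde V_j-\tilde V_{j-1}\le\ip{b_j}{\tilde z_j}+a_jq_j\|z_j-\tilde z_j\|.
\end{equation}
The vector $\gamma_j\tilde z_j$ is a $2$-Lipschitz function of $\gamma_jz_j$, so (\ref{eq:slow}) holds for $\tilde z_j$ too.

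Call $j\in(m,k]$ \emph{low} if $\sigma_j<2\Delta$. For all other indices, $\tilde z_j=z_j$. We select \emph{anchors} among the low indices. The first low index is an anchor. After an anchor $u$, the next one is the first low index $i$ with
\[
\sum_{u<j\le i}a_j(\|z_j\|+\|x_{j-1}\|)>\delta A_k .
\]
By Lemma~\ref{lem:apriori}, the number $N$ of anchors is $O(S/(\delta A_k))$. Call $j$ \emph{fresh} if $u\le j<u+\ell$ for some anchor $u$. Put $y_j=z_j$ for fresh $j$, and $y_j=\tilde z_j$ otherwise. Both $y_j$ and the event that $j$ is an anchor are $\mathcal F_{j-1}$-measurable.

We use (\ref{eq:one}) on fresh steps and (\ref{eq:tr}) on the others. We switch between $V$ and $\tilde V$ at most $2N+2$ times, at a cost of $O(\delta^2A_k)$ each. Hence
\[
V_k-V_m\le\underbrace{\sum_{m<j\le k}\ip{b_j}{y_j}}_{=\mathrm I}
+\underbrace{\sum_{i\text{ low, not fresh}}a_iq_i\|z_i-\tilde z_i\|}_{=\mathrm{II}}+O(\delta S).
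\]

{\bf Estimation of I.} In expectation we may replace $d_j$ by $w_j$ in $b_j$. Summation by parts gives
\[
\E\,\mathrm I\lesssim a_k\,\E\Big[\|y_{m+1}\|+\|y_k\|+\sum_{m+1<j\le k}\|y_j-y_{j-1}\|\Big].
\]
For the boundary terms, Lemma~\ref{lem:apriori} gives $a_k\|y_j\|\lesssim\delta^2S$. If $y_j\ne0$, then $j$ is fresh or $\sigma_j>\Delta$. In the latter case $a_j\|z_j\|\gtrsim\delta^3A_k$. So the number of indices with $y_j\ne0$ is at most $\ell N+O(S/(\delta^3A_k))=O(S/(\delta^3A_k))$. By (\ref{eq:slow}), $a_k\|y_j-y_{j-1}\|\lesssim\delta^4A_k$, except at the at most $2N$ switches, where it is $O(\delta^3A_k)$. Altogether, $\E\,\mathrm I\lesssim\delta\,\E S$.

{\bf Estimation of II.} Let $i$ be low and not fresh, and let $u$ be the last anchor before it. Then $i-u\ge\ell$. Since $x_j-x_{j-1}=a_j(z_j-x_{j-1})/A_j$, the choice of anchors gives $\|x_i-x_j\|\lesssim\delta$ for $u\le j\le i$. By smoothness, $\|d_i-d_j\|\lesssim\delta$. Insert
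\[
s_{i-1}-s_{u-1}=\sum_{u<j\le i}(a_jd_j-b_j)
\]
into (\ref{eq:Dh}), divide by $A_i-A_u\gtrsim\ell a_k$, and use $\sigma_u<2\Delta$. We obtain
\[
q_i\lesssim\delta+\zeta_u,\qquad \zeta_u=\max_{u+\ell\le v\le k}\frac{\|\sum_{u<j\le v}b_j\|}{A_v-A_u},
\]
where an empty maximum is zero. By (\ref{eq:mart}) and Doob's inequality on the ranges $2^l\ell\le v-u<2^{l+1}\ell$,
\[
\E[\zeta_u\mid\mathcal F_{u-1}]\lesssim\sum_{l\ge0}(2^l\ell)^{-1/2}\lesssim\delta .
\]
The indices $i$ that belong to one anchor satisfy $\sum_ia_i\|z_i-\tilde z_i\|\le\delta A_k$. Hence $\E\,\mathrm{II}\lesssim\delta^2A_k\,\E N\lesssim\delta\,\E S$.

We have shown that $\E[V_k-V_m]\lesssim h_k^{1/4}\,\E S_k$. Our hypotheses make $h_k$ small enough for Lemma~\ref{lem:rec}, and $(h_m/h_k)^{1/4}\to2^{(r+1-p)/4}<3/2$. Finally, (\ref{eq:mart}) gives $\E\rho_k/A_k\lesssim\gamma_k/A_k+k^{-1/2}$, and $k^{-1/2}\lesssim h_k^{1/4}$. The claim follows from (\ref{eq:err}).
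\end{proof}

\begin{remark}
Theorem~\ref{thm:sm} also holds for accelerated regularized dual averaging~\cite{Xiao}. That method obtains $w_j$ at $x_j'=(X_{j-1}+a_jz_{j-1})/A_j$ and then uses $s_j$ in place of $s_{j-1}$ in Step 1. Put $d_j=\nabla f(x_j)$ and $b_j=a_j(d_j-w_j)$. With this shift of $s$, inequalities (\ref{eq:P})--(\ref{eq:slow}), (\ref{eq:Dh}) and (\ref{eq:tr}) are unchanged. By (\ref{eq:slow}), $\|x_j-x_j'\|\lesssim h_j$, so $b_j$ is a martingale difference plus a term of norm $O(a_jh_j)$. This gives the same bounds on $\zeta_u$, now conditionally on $\mathcal F_u$, and on $\rho_k$. For I, write $y_j=y_{j-1}+(y_j-y_{j-1})$ and use that $y_{j-1}$ is $\mathcal F_{j-1}$-measurable. The case $p=1$, $r=0$ is the fast gradient method with constant step size.
\end{remark}

\section{Worst-case examples}

We first show that the range of parameters is exact and that the regularizer is needed. Let $H$ be the Huber function, with $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise. Let $\xi_0,\xi_1,\dots$ be independent uniform signs. We shall use that $A_j/a_j=\sum_{i=0}^j\big(1-\frac i{j+1}\big)^p$ is strictly increasing.

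\begin{proposition}\label{prop:fail}
In each of the following scalar problems, $\E F(x_k)$ does not converge to $F_*$.
\begin{itemize}
\item[(a)] $r\ge p+1$, $f(x)=H(x-1-1/\gamma)$, $g(x)=|x|/2$, and $w_k=f'(x_k)$.
\item[(b)] $r\le p-1$, $f(x)=H(x-1)$, $g(x)=|x|/2$, and $w_k=f'(x_k)+4\xi_k$.
\item[(c)] $r\le p$, $f=H$, $g=0$, and $w_k=f'(x_k)+\xi_k$.
\end{itemize}
\end{proposition}

\begin{proof}
In this proof constants may depend on $\gamma$.

(a) We have $|z_k|\le A_k/\gamma_k\le1/\gamma$, while $x_*=1/\gamma+1/2$.

(b) Here $x_*=1/2$ and $h_k\ge c>0$. Suppose that $x_k\to x_*$ in probability. Put $u=\lfloor(1-\theta)k\rfloor$, with a fixed $\theta>0$ so small that $A_k-A_u<\min\{c,1/10\}A_u$ for large $k$. With probability tending to one,
\begin{equation}\label{eq:b}
X_{k-1}>X_u\qquad\text{and}\qquad X_k-X_u\le A_k-A_u .
\end{equation}
So with probability tending to one there is a first $i\in(u,k)$ with $z_i>0$, that is, with $-s_{i-1}>A_i/2$. The sum $s_j$ moves by at most $5(A_k-A_u)<A_u/2$ for $u\le j\le k$, so no forecast in $(u,k]$ is negative. With conditional probability $1/2$ we have $w_i\le-3$. Then $-s_i\ge A_{i+1}/2+a_{i+1}$ for large $k$, and
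\[
X_k-X_u\ge a_{i+1}z_{i+1}\ge h_{i+1}A_{i+1}>A_k-A_u .
\]
This contradicts (\ref{eq:b}).

(c) Suppose that $\E H(x_k)\to0$, and hence $\E|x_k|\to0$. Put $Q_k=\E s_k^2$ and $\kappa_k=Q_{k-1}/(\gamma_kA_k)$. Since $z_k=-s_{k-1}/\gamma_k$,
\[
X_ks_k-X_{k-1}s_{k-1}=a_kA_kx_kw_k-a_ks_{k-1}^2/\gamma_k .
\]
Summing and using $|w_k|\le2$, we get $\sum_{j\le k}a_jA_j\kappa_j=o(A_k^2)$. So the averages of $\kappa_j$ over $k/2\le j\le k$ tend to zero.

Now apply the smoothness of $H$ between $x_k$ and $X_{k-1}/A_k$, together with $H(tx)\ge t^2H(x)$ for $0\le t\le1$. This gives
\[
A_k^2H(x_k)\ge A_{k-1}^2H(x_{k-1})+A_ka_kH'(x_k)z_k-\tfrac12a_k^2z_k^2 .
\]
Also $Q_k\ge Q_{k-1}-2\gamma_ka_k\E[H'(x_k)z_k]+a_k^2$, and $A_k/\gamma_k$ is increasing. Combining these facts and summing, we obtain
\[
A_k^2\,\E H(x_k)+\frac{A_kQ_k}{2\gamma_k}\ge\frac12\sum_{j\le k}A_j^2h_j(1-\kappa_j).
\]
For large $k$ the right side is $\gtrsim kh_kA_k^2\gtrsim A_k^2$. The left side is $A_k^2(o(1)+O(\kappa_{k+1}))$. This contradicts $\liminf\kappa_k=0$.
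\end{proof}

Theorem~\ref{thm:ns} and parts (a) and (b) give the complete answer.

\begin{corollary}
With the parameters (\ref{eq:par}), $\E F(x_k)\to F_*$ on every problem satisfying (\ref{eq:C}) if and only if $p-1<r<p+1$.
\end{corollary}

We turn to the sharpness of the rates. The next two instances depend on $k$, but all of them satisfy our assumptions with $G=3$, $\lambda=1/2$ and $R=4$. We write $x^{(u)}$ for coordinates and $e_u$ for unit vectors, counted from $u=0$. As in~\cite{HLPR}, the method starts at a good point and is driven away along fresh coordinates. In the first instance, the nonzero forecasts occur at a Cantor-like set of times.

\begin{theorem}\label{thm:lns}
Let $r<p$. For every large $k$ there are a piecewise linear loss with an exact subgradient oracle, and a norm $g$ with $\frac12\|\cdot\|\le g\le2\|\cdot\|$, such that $F(x_k)-F_*\gtrsim(\ln k)^{-1/2}$.
\end{theorem}

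\begin{proof}
We prescribe a trajectory, and then define $f$ and $g$ so that (RQM) follows it.

{\bf The times.} Choose $q>2$ with $\log_q2>1+r-p$. Put
\[
D=\lfloor\log_q(k/\ln k)\rfloor,\qquad N=2^D-1,\qquad \theta=\frac{q-2}q,\qquad \varepsilon=\frac\theta{4\sqrt D}.
\]
For $1\le u\le N$, let $2^{\pi(u)}$ be the largest power of two dividing $u$. Define integers $t_0<\dots<t_N=k$ by $t_u-t_{u-1}=\lceil q^{\pi(u)}\rceil$, and call $[t_{u-1},t_u)$ the \emph{gap} $u$. The gaps with numbers strictly between $u-2^{\pi(u)}$ and $u$ have total length at most
\[
\sum_{i<\pi(u)}2^{\pi(u)-i}q^i\le\frac{2q^{\pi(u)}}{q-2}.
\]
So gap $u$ takes up at least a fraction $\theta$ of the gaps numbered in $(u-2^{\pi(u)},u]$. Similarly, $k-t_0=O(k/\ln k)$. Thus $a_j,A_j,\gamma_j$ are constant on $[t_0,k]$ up to factors $1+o(1)$.

For $0\le v\le N$, let $\mathcal A(v)$ consist of the positive integers obtained from $v$ by clearing any number, possibly zero, of its lowest binary digits. The intervals $(u-2^{\pi(u)},u]$ with $u\in\mathcal A(v)$ partition $(0,v]$. Going backwards in time, each such group of gaps begins with gap $u$. Therefore, for $t_0\le j<t_v$,
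\begin{equation}\label{eq:frac}
\text{at least $\theta(t_v-j)$ indices of $[j,t_v)$ lie in gaps from $\mathcal A(v)$.}
\end{equation}

{\bf The trajectory and the loss.} In $\R^{N+1}$ put $\nu_v=e_0+D^{-1/2}\sum_{u\in\mathcal A(v)}e_u$, so that $\|\nu_v\|^2\le2$. Prescribe $z_{t_v}=\alpha_v\nu_v/\gamma_{t_v}$, and $z_j=0$ at all other times. Here $\alpha_v=\alpha:=a_k/(Nh_k)$ for $v\ge1$, and $\alpha_0\in(0,\alpha]$ is so small that
\begin{equation}\label{eq:al0}
(a_{t_0}+\alpha_0)/A_{t_0}\le a_j/A_j\qquad\text{for all }j<t_0 .
\end{equation}
By the choice of $q$, the product $Nh_k$ grows as a power of $k$, so $\alpha=o(\varepsilon a_k)$. The resulting averages satisfy $x_k^{(0)}=1+o(1)$ and $x_j^{(0)}\le2$. Let
\[
f(x)=\max\Big\{-2,\ -x^{(0)},\ -(1-\varepsilon)x^{(0)}+\max_{1\le u\le N}(-x^{(u)})_+\Big\}.
\]
For $j<t_0$ we have $x_j=0$, and we take $w_j=-e_0$. For $j$ in gap $u$, the vector $x_j$ is nonnegative and its first vanishing coordinate is $u$. We take $w_j=-(1-\varepsilon)e_0-e_u$. In both cases $w_j\in\partial f(x_j)$, and $w_j$ is a function of $x_j$.

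{\bf The regularizer.} Put $y_j=-(s_{j-1}+\gamma_jz_j)/A_j$ and
\[
g(x)=\max\Big\{\tfrac12\|x\|,\ \max_{j\le k}|\ip{y_j}x|\Big\}.
\]
Since $\|y_j\|\le2$, this is a norm of the required kind. The optimality condition of Step 1 is $y_j\in\partial g(z_j)$. It is clear when $z_j=0$, so it remains to prove $g(\nu_v)=\ip{y_{t_v}}{\nu_v}$. Fix $v$ and consider
\[
\phi(j)=A_j\big(1-\ip{y_j}{\nu_v}\big)=a_j+\sum_{i<j}a_i\big(1+\ip{w_i}{\nu_v}\big)+\gamma_j\ip{z_j}{\nu_v}.
\]
The factor $1+\ip{w_i}{\nu_v}$ is zero for $i<t_0$. It equals $\varepsilon-D^{-1/2}$ on gaps from $\mathcal A(v)$, and $\varepsilon$ on all other gaps, including those after $t_v$. The last term of $\phi(j)$ lies in $[0,2\alpha]$, and $a_j$ changes by $O(a_k/k)$ per step. Using (\ref{eq:frac}), we obtain for $t_0\le j\le k$
\[
\phi(j)-\phi(t_v)\ge\tfrac12\varepsilon a_k|j-t_v|,\qquad |\phi(j)|/A_j=o(\varepsilon).
\]
As $|A_j-A_{t_v}|\le a_k|j-t_v|$, it follows that $\phi(j)/A_j\ge\phi(t_v)/A_{t_v}$ on $[t_0,k]$. For $j<t_0$, (\ref{eq:al0}) gives $\phi(j)/A_j=a_j/A_j\ge\phi(t_0)/A_{t_0}$. Hence, for all $j\le k$,
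\[
0\le\ip{y_j}{\nu_v}\le\ip{y_{t_v}}{\nu_v}=1+o(1).
\]
Since $\frac12\|\nu_v\|\le1/\sqrt2$, this proves $g(\nu_v)=\ip{y_{t_v}}{\nu_v}$.

Finally, $y_{t_0-1}=(1-O(1/k))e_0$, so
\[
F(x_k)\ge\big(\varepsilon-O(1/k)\big)x_k^{(0)}\ge\varepsilon/2,\qquad F_*\le F(0)=0 .
\]
Condition (\ref{eq:C}) holds because $f\ge-2$.
\end{proof}

\begin{theorem}\label{thm:lsm}
Let $p-1<r<p+1/3$, or let $r=p-1$ and $\gamma$ exceed a constant depending on $p$. For every large $k$ there are a smooth loss with $M=1$, a stochastic oracle and a sublinear $g$ such that $\E F(x_k)-F_*\gtrsim h_k^{1/4}$.
\end{theorem}

\begin{proof}
Put $N=\lceil h_k^{-1/4}\rceil$. By hypothesis, $N$ exceeds any prescribed constant and $N^3=o(k)$. Write $x=(x^{(0)},x')\in\R^{N+1}$. Let $\mathcal K$ be the cone generated by $\nu_u=e_0+e_u$ for $1\le u\le N$, and define
\[
f(x)=H(x^{(0)}-2)+H(\|x'\|),\qquad
g(x)=\begin{cases}x^{(0)}&\text{if }x\in\mathcal K,\\+\infty&\text{otherwise}.\end{cases}
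\]
Then $f\ge0$, $g\ge\frac12\|\cdot\|$ and $F_*=F(0)=3/2$, so (\ref{eq:C}) holds. On $\mathcal K$ we have
\begin{equation}\label{eq:low}
F(x)-F_*\ge H(\|x'\|)\ge H\big(x^{(0)}/\sqrt N\big).
\end{equation}
Put $t=k-N^3$, and split $[t,k)$ into $N$ consecutive slots of $N^2$ steps. The oracle is exact before time $t$. In slot $u$ it returns $\nabla f(x_j)+\xi_je_u$. For $j$ in a slot, let $\Sigma_j$ be the sum of $a_i\xi_i$ over the earlier indices $i$ of that slot. Put $\Xi=\sum_{t\le j<k}(-\Sigma_j)_+/a_k$.

We have $z_j=0$ for $j\le t$. Suppose that $X_k^{(0)}\le A_t$. Then $x_j^{(0)}\le1$, and hence $w_j^{(0)}=-1$, for all $j\le k$. Step 1 then minimizes
\[
\sum_{u=1}^N\big(a_j+s_{j-1}^{(u)}\big)z^{(u)}+\frac{\gamma_j}2\|z\|^2\qquad\text{over }z\in\mathcal K .
\]
A coordinate with a positive coefficient vanishes at the minimum. So coordinate $u$ of $s_j$ and $x_j$ is zero before slot $u$. For $j$ in slot $u$, optimality gives
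\[
a_j+s_{j-1}^{(u)}\ge-\gamma_j\ip{z_j}{\nu_u}\ge-2\gamma_kz_j^{(0)} .
\]
Since $0\le\partial_uf(x)\le x^{(u)}$ on $\mathcal K$, we also have $s_{j-1}^{(u)}\le\Sigma_j+N^2a_kX_k^{(u)}/A_t$. Therefore
\[
(-\Sigma_j)_+\le a_k+2\gamma_kz_j^{(0)}+N^2a_kX_k^{(u)}/A_t .
\]
Sum over $j$ and use $\sum_{u\ge1}X_k^{(u)}=X_k^{(0)}$ and $1/h_k\le N^4$. We get
\[
\Xi\lesssim N^3+N^4x_k^{(0)}.
\]
Khintchine's inequality gives $\E\Xi\gtrsim N^4$, and clearly $\E\Xi^2\lesssim N^8$. By the Paley--Zygmund inequality, $\Xi\gtrsim N^4$ with probability bounded away from zero. On this event $x_k^{(0)}\gtrsim1$, either by the last display or because $X_k^{(0)}>A_t$. By (\ref{eq:low}), $\E F(x_k)-F_*\gtrsim1/N$.
\end{proof}

We return to the experiment of~\cite{KS}. Its loss is smooth and nonnegative, its sampled gradients are bounded, and its $\ell_1$ penalty acts on all coordinates, including the intercept. Its aggressive parameters are $p=1$, $r=0$, up to a shift of the index. By Theorem~\ref{thm:sm}, for sufficiently large $\gamma$ the expected error stays bounded and eventually falls to $O(\gamma^{-1/4})$. We have not optimized $\bar\gamma$, and we do not claim that it lies below the value $10$ used there. Proposition~\ref{prop:fail}(b) shows that this parameter choice need not converge exactly. By Theorem~\ref{thm:sm}, any polynomial growth $\gamma_k=\gamma(k+1)^r$ with $0<r<2$ restores convergence. The exact nonsmooth rates for $r=p$, and for regularizers that are not sublinear, remain open.

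\begin{thebibliography}{99}
\bibitem{ALW} J. Abernethy, J. Lazarsfeld, A. Wibisono: Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768 (2026)
\bibitem{dA} A. d'Aspremont: Smooth optimization with approximate gradient. SIAM J. Optim. 19, 1171--1183 (2008)
\bibitem{BHS} M. Bena\"im, J. Hofbauer, S. Sorin: Stochastic approximations and differential inclusions. SIAM J. Control Optim. 44, 328--348 (2005)
\bibitem{CDO} M.B. Cohen, J. Diakonikolas, L. Orecchia: On acceleration with noise-corrupted gradients. In: ICML (2018)
\bibitem{Cut} A. Cutkosky: Anytime online-to-batch, optimism and acceleration. In: ICML (2019)
\bibitem{Def} A. Defazio, X. Yang, H. Mehta, K. Mishchenko, A. Khaled, A. Cutkosky: The road less scheduled. In: NeurIPS (2024)
\bibitem{DGN} O. Devolder, F. Glineur, Yu. Nesterov: First-order methods of smooth convex optimization with inexact oracle. Math. Program. 146, 37--75 (2014)
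\bibitem{Dor} J.R. Dorronsoro: A characterization of potential spaces. Proc. Amer. Math. Soc. 95, 21--31 (1985)
\bibitem{HLPR} N.J.A. Harvey, C. Liaw, Y. Plan, S. Randhawa: Tight analyses for non-smooth stochastic gradient descent. In: COLT (2019)
\bibitem{Jones} P.W. Jones: Rectifiable sets and the traveling salesman problem. Invent. Math. 102, 1--15 (1990)
\bibitem{KS} V. Kungurtsev, V. Shikhman: Regularized quasi-monotone method for stochastic optimization. arXiv:2107.03779 (2021)
\bibitem{LC} D.S. Leslie, E.J. Collins: Generalised weakened fictitious play. Games Econ. Behav. 56, 285--298 (2006)
\bibitem{LWY} S. Liang, L. Wang, G. Yin: Distributed quasi-monotone subgradient algorithm for nonsmooth convex optimization over directed graphs. Automatica 101, 175--181 (2019)
\bibitem{NS} Yu. Nesterov, V. Shikhman: Quasi-monotone subgradient methods for nonsmooth convex minimization. J. Optim. Theory Appl. 165, 917--940 (2015)
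\bibitem{Pin} I. Pinelis: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22, 1679--1706 (1994)
\bibitem{Rob} J. Robinson: An iterative method of solving a game. Ann. of Math. 54, 296--301 (1951)
\bibitem{Roc} R.T. Rockafellar: Convex Analysis. Princeton University Press (1970)
\bibitem{Xiao} L. Xiao: Dual averaging methods for regularized stochastic learning and online optimization. J. Mach. Learn. Res. 11, 2543--2596 (2010)
\end{thebibliography}

\end{document}
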